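\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\vb}{\bar{\mathbf{v}}}
\newcommand{\cb}{\bar{\mathbf{c}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{A Sharp Spectral Gap Threshold for Centrality\\ on Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when centralities in a random network with independent links are close to those computed from the matrix of link probabilities. Suppose there are $n$ agents, the largest expected degree is $\Delta\ge1$, and this matrix has largest eigenvalue $\lambda$ and spectral gap $g$. If $g\ge(1+\epsilon)\sqrt{\log n}$, the root mean square Euclidean error in eigenvector centrality is $O_\epsilon(\sqrt\Delta/\lambda+\Delta/(\lambda g))$, whatever the rank of the matrix. The same bound holds for the relative error (capped at one) in Katz-Bonacich centrality with discount factor $\phi$, with $1/\phi$ in place of $\lambda$ and $1/\phi-\lambda$ in place of $g$. The constant one in the threshold cannot be lowered, and there are networks on which the rate is attained up to a constant factor. The theorems of Dasaratha (2020) require $g\gg\sqrt{\Delta\log n}$. We apply the results to networks with many small communities, where centrality can change abruptly at the threshold, and to a spatial model.
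\end{abstract}

\section{Introduction}

Many predictions about behavior on networks are stated in terms of centrality. In the peer effects game of \citet{BCZ}, for instance, equilibrium effort equals Katz-Bonacich centrality. A researcher often knows only how likely each link is, and so computes centralities from the link probabilities. \citet{Das} justified this practice for large networks under two conditions. The largest eigenvalue of the matrix of link probabilities must be much greater than $\sqrt{\Delta\log n}$, where $\Delta$ is the largest expected degree. And the gap between the two largest eigenvalues must be a fixed fraction of the largest. For Katz-Bonacich centrality, the second condition is that the discount factor stay a fixed fraction below its critical value.

The second condition excludes much that is of interest. Consider a region made up of many villages, in which people know half of their own village and only a few outsiders. The gap is then about the number of outside contacts per person, a small fraction of her degree. Gaps are also small when links are local in space, and the analogous quantity for Katz-Bonacich centrality is small when the social multiplier is large.

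This paper shows that a much smaller gap suffices. Write $\lambda$ for the largest eigenvalue and $g$ for the gap. For any link probabilities with $\Delta\ge1$ and any fixed $\epsilon>0$, the Euclidean error in eigenvector centrality tends to zero in probability provided that links are independent and
\begin{equation}\label{eq:intro}
g\ge(1+\epsilon)\sqrt{\log n}\qquad\text{and}\qquad g\gg\Delta/\lambda .
\end{equation}
When expected degrees are comparable across agents, $\Delta/\lambda$ is bounded and the second requirement follows from the first. So the gap need not grow with the degrees at all. We give a finite-sample error bound, a version that needs less than $\sqrt{\log n}$ when few eigenvalues are near the top, and the corresponding results for Katz-Bonacich centrality.

Each requirement in \eqref{eq:intro} rules out a real failure. Among many villages, the luckiest has an average internal degree about $\sqrt{\log n}$ above its expectation. If outside contacts are fewer than this, centrality collects in a small part of the population. Separately, randomness in links acts like an increase of order up to $\Delta/\lambda$ in a group's eigenvalue, and so can favor one group over another. We turn both observations into lower bounds. These show that the theorems are sharp over the class of all networks; particular networks may do better.

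Sections~\ref{model} and~\ref{measures} give the model and the centrality measures. Section~\ref{thms} states the main theorems. Section~\ref{ineq} treats community structure and shows that the threshold is exact, and Section~\ref{other} treats a spatial model. Section~\ref{conc} concludes. Proofs are in the Appendix.

\subsection{Related Literature}

Theorems~\ref{thm1} and~\ref{thm2} strengthen the theorems with the same numbers in \citet{Das}. Convergence of centralities and equilibria on networks sampled from a graphon is studied by \citet{APSS} and \citet{PO}. In that setting \citet{Cai} shows that the critical degree for regressions on eigenvector centrality has order $\sqrt{\log n/\log\log n}$. \citet{MS} consider row-normalized networks.

The usual argument bounds the norm of the noise $W$, the adjacency matrix minus its mean, and compares it with the gap as in \citet{DK}. Dasaratha uses the bound $O(\sqrt{\Delta\log n})$ of \citet{CR}. Substituting the sharper bounds of \citet{LP}, \citet{BvH} or \citet{BBK} improves his conditions. But this route needs $g\gg\|W\|$, and $\|W\|$ has order at least $\sqrt\Delta$ when link probabilities are bounded away from one.

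Smaller gaps are known to suffice at low rank. The result closest to ours is Corollary~16 of \citet{OVW}, which for a mean matrix of rank $r$ gives an error of order
\[
\frac{\sqrt r}{g}+\frac{\|W\|}{\lambda}+\frac{\|W\|^2}{\lambda g}.
\]
Our rate has the form of the last two terms, and our contribution is to remove the first. In the village model of Proposition~\ref{prop:threshold}, $r=n^{1-o(1)}$. \citet{TV} replace the rank by the number of large eigenvalues, with polynomial dependence on that number and assuming $g\ge4\|W\|$. \citet{LWW} study the bias that unequal noise variances create in eigenspaces, and the same effect drives our Proposition~\ref{prop:rate}(i). The theory of \citet{BBvH} and \citet{BrvHa} allows arbitrary means, but its error terms involve higher powers of $\log n$ than the threshold found here.

Our proofs borrow three ideas. Comparing moments with those of a small Gaussian matrix is due to \citet{BvH}. Doing so term by term in Wick's formula is due to \citet{BrvHb}; Lemma~\ref{lem:gauss} adapts their principle to randomly diluted noise multiplied on both sides by a non-negative matrix. Using the theorem of \citet{Stahl} for Gaussian comparison follows \citet{Tropp25,Tropp26}. Finally, weights $\sqrt{\log k}$ like those in Definition~\ref{def:sep} appear in the dimension-free bounds of \citet{LvHY}, where $k$ indexes rows rather than eigenvalues.

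\section{Model}\label{model}

\subsection{Notation}

There are $n\ge2$ agents. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\one$ for the vector of ones, and $e_i$ for the coordinate vectors. For symmetric matrices, $B\preceq D$ means that $D-B$ is positive semidefinite. Logarithms are natural.

\subsection{Random Networks}

Let $\Ab$ be a symmetric $n\times n$ matrix with entries in $[0,1]$. The adjacency matrix $A$ is symmetric, and its entries $A_{ij}$ for $i\le j$ are independent random variables in $[0,1]$ with means $\Ab_{ij}$. The main case, used in all of our examples, is $A_{ij}\in\{0,1\}$. Self-links and zero probabilities are allowed. Put
\[
W=A-\Ab,\qquad \omega=\E\|W\|,\qquad \Delta=\max_i\sum_j\Ab_{ij}.
\]
We assume throughout that $\Delta\ge1$.

The eigenvalues of $\Ab$ are $\lb_1\ge\dots\ge\lb_n$ and those of $A$ are $\lambda_1\ge\dots\ge\lambda_n$, ordered by signed value. Since both matrices are non-negative, $\|\Ab\|=\lb_1\le\Delta$ and $\|A\|=\lambda_1$.

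\section{Centrality Measures}\label{measures}

\subsection{Katz-Bonacich Centrality}

Given a discount factor $\phi>0$ with $\phi\lambda_1<1$, the \textbf{Katz-Bonacich centrality} is the discounted count of walks
\[
\bc=\sum_{k\ge0}\phi^kA^k\one=(I-\phi A)^{-1}\one .
\]
When $\phi\lb_1<1$, define $\cb$ from $\Ab$ in the same way. The series for $\bc$ may diverge even though the series for $\cb$ converges, and we count this as a complete failure of the approximation:
\[
\err(\phi)=\begin{cases}\min\{1,\ \|\bc-\cb\|/\|\cb\|\}&\text{if }\phi\lambda_1<1,\\ 1&\text{otherwise.}\end{cases}
\]

\subsection{Eigenvector Centrality}

The \textbf{eigenvector centrality} $\bv$ is a non-negative unit vector with $A\bv=\lambda_1\bv$. Define $\vb$ from $\Ab$ in the same way. If $\lambda_1$ is not simple, any rule for selecting $\bv$ may be used.

\section{Centrality on Random Networks}\label{thms}

One condition serves for both measures. For eigenvector centrality, set $z=\lb_1$ and $\mathcal K=\{2,\dots,n\}$. For Katz-Bonacich centrality, set $z=1/\phi$ and $\mathcal K=\{1,\dots,n\}$. The \textbf{margins} are the numbers $h_k=z-\lb_k$ for $k\in\mathcal K$, and the \textbf{gap} $g$ is the smallest margin. Thus $g=\lb_1-\lb_2$ in the first case and $g=1/\phi-\lb_1$ in the second.

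\begin{defin}\label{def:sep}
Let $\epsilon>0$. The margins are \textbf{$\epsilon$-separated} if $g>0$ and at least one of the following holds:
\begin{enumerate}
\item[(a)] $g\ge(1+\epsilon)\sqrt{\log n}$;
\item[(b)] $h_k\ge100\min\{\sqrt{\log k},\ \omega\}$ for every $k\in\mathcal K$.
\end{enumerate}
\end{defin}

Condition (a) involves only the gap, and its constant is sharp. Condition (b) uses the rest of the spectrum. It allows the gap to grow arbitrarily slowly, so long as few eigenvalues are near the top. It also holds whenever $g\ge100\omega$, which matters in very sparse networks.

\begin{thrm}\label{thm1}
For each $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. If the margins for eigenvector centrality are $\epsilon$-separated, then
\[
\big(\E\|\bv-\vb\|^2\big)^{1/2}\le C_\epsilon\left(\frac{\sqrt\Delta}{\lb_1}+\frac{\Delta}{\lb_1(\lb_1-\lb_2)}\right).
\]
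The probability that $\lambda_1$ is not simple is at most the square of the right-hand side.
\end{thrm}

\begin{thrm}\label{thm2}
For each $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. If $\phi\lb_1<1$ and the margins for Katz-Bonacich centrality are $\epsilon$-separated, then
\[
\big(\E\,\err(\phi)^2\big)^{1/2}\le C_\epsilon\left(\phi\sqrt\Delta+\frac{\phi^2\Delta}{1-\phi\lb_1}\right).
\]
\end{thrm}

Both right-hand sides equal $C_\epsilon\rho$, where
\[
\rho=\frac{\sqrt\Delta}{z}+\frac{\Delta}{zg}.
\]
Because $g\le2z$, we have $\rho\to0$ along a sequence of networks exactly when $g\gg\Delta/z$.

The hypotheses of \citet{Das} say that $g$ has the same order as $z$ and that $\lb_1\gg\sqrt{\Delta\log n}$. They imply (a) and $\rho\to0$. Since $\|\cb\|\le\sqrt n/(1-\phi\lb_1)$, both of his convergence results follow. To see the size of the improvement, let every expected degree be $\Delta$. His results need $1-\lb_2/\lb_1$ or $1-\phi\lb_1$ to stay bounded away from zero. Ours allow these quantities to be as small as $(1+\epsilon)\sqrt{\log n}/\Delta$.

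The reason is that most of the noise points in directions that do not matter. An eigenvector of $\Ab$ with eigenvalue near $z$ is almost unchanged by the matrix $M=\Ab/z$. So the noise acts on such vectors like $MWM$. The matrix $M$ is non-negative and its columns have length at most $\sqrt\Delta/z$. We use these two facts to show that, with high probability, $\|MWM\|$ is at most $(1+\epsilon)\sqrt{\log n}+O_\epsilon(1+\Delta/z)$, although $\|W\|$ may have order $\sqrt\Delta$. A contraction argument handles the remaining directions.

The same argument bounds the largest eigenvalue, which determines the discount factors for which Katz-Bonacich centrality exists.

\begin{corollary}\label{cor:eig}
For each $\epsilon>0$ there are $C,\kappa>0$ such that, for every $\Ab$, with probability at least $1-8n^{-\kappa}$,
\[
\lambda_1<\lb_1+\max\big\{(1+\epsilon)\sqrt{\log n},\ C\Delta/\lb_1\big\}.
\]
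\end{corollary}

\textbf{Counterexamples and Rate of Convergence: }Neither term of $\rho$ can be improved, and convergence can fail when $\rho$ does not vanish.

\begin{proposition}\label{prop:rate}
There are absolute constants $m_0,\kappa>0$ such that the following hold.

(i) Let $\ell,m,d$ be integers with $m\ge m_0$, $100\le\ell\le m/2$ and $m\le d\le m^2$. There is a random network with $\lb_1\in[m,3m]$, $\lb_1-\lb_2\in[\ell,2\ell]$ and $\Delta\in[2d,4d]$ that satisfies (b) and has $\|\bv-\vb\|\ge\kappa\min\{1,\rho\}$ with probability at least $1/2$.

(ii) Let $1\le m\le d$ be integers with $md\ge m_0$. There is a random network with $\lb_1=\sqrt{md}/2$ and $\Delta=d/2$ that, for each $\phi$ with $1/2\le\phi\lb_1<1$, satisfies (b) and has $\err(\phi)\ge\kappa\min\{1,\rho\}$ with probability at least $1/24$.
\end{proposition}

Up to constant factors, part (i) covers every combination of $\lb_1$, $g$ and $\Delta$ with $\rho\le1$. The example has two cliques, one with many uncertain followers and one with fewer certain followers. The cliques are equally central in $\Ab$, but the first is systematically more central in $A$.

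\section{Homophily and Inequality}\label{ineq}

Divide the agents into $r\ge2$ groups of size $m$, so that $n=rm$. Let $\Ab_{ij}=p_s$ within groups and $\Ab_{ij}=p_d<p_s$ across groups. Then $\lb_1=\Delta$, and if $p_d>0$ the link probabilities predict perfect equality: $\vb=\one/\sqrt n$. The margins for eigenvector centrality are $np_d$ for $2\le k\le r$ and $\Delta$ for $k>r$. Theorem~\ref{thm1} gives an error of order
\[
\frac1{\sqrt\Delta}+\frac1{np_d}
\]
if $np_d\ge(1+\epsilon)\sqrt{\log n}$, and also if $np_d\ge100\sqrt{\log r}$ and $\Delta\ge100\sqrt{\log n}$. So the bound depends on the number of links an agent has outside her group, and the share of such links may vanish.

With many small groups, the first of these conditions marks an abrupt change.

\begin{proposition}\label{prop:threshold}
Let $p_s=1/2$, and let $n\to\infty$ with $m/\log n\to\infty$ and $\log m/\log n\to0$. Fix $t>0$.

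(i) Suppose $np_d=t\sqrt{\log n}$. If $t>1$, then $\|\bv-\vb\|\to0$ in probability. If $t<1$, then $\bv^T\vb\to0$ in probability.

(ii) Suppose $p_d=0$ and $1/\phi=\lb_1+t\sqrt{\log n}$. If $t>1$, then $\err(\phi)\to0$ in probability. If $t<1$, then $\Prob(\phi\lambda_1>1)\to1$.
\end{proposition}

In both parts $g=t\sqrt{\log n}$ and $\rho\to0$. Hence both theorems become false if $1+\epsilon$ in (a) is replaced by any constant below one. This is so even under Dasaratha's condition $\lb_1\gg\sqrt{\Delta\log n}$, which these networks satisfy.

Part (i) can be read as a statement about inequality among agents who are identical before links form. When $t>1$, we have $\sum_i|v_i-n^{-1/2}|=o(\sqrt n)$ in probability, so the Lorenz curve of centrality approaches the diagonal. When $t<1$, let $\eta=\bv^T\vb$, which tends to zero. At most $\eta n$ agents have centrality above $n^{-1/2}$, and they account for a share at least $1-\eta$ of $\sum_iv_i^2$.

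\section{Other Network Formation Models}\label{other}

The theorems do not need a group structure. For a spatial example, place the agents at unit spacing on a circle. Let $\Ab_{ij}=1/2$ if the distance between $i$ and $j$ is at most $m$, where $m\le n/4$, and let $\Ab_{ij}=0$ otherwise.

\begin{proposition}\label{prop:ring}
If $m/n^{2/3}\to\infty$, then $(\E\|\bv-\vb\|^2)^{1/2}=O(m^{-1/2}+n^2/m^3)$, which tends to zero.
\end{proposition}

Here the gap has order $m^3/n^2$. A gap proportional to $\lb_1$ would require $m$ to have order $n$, and a gap much larger than $\|W\|$ would require $m\gg n^{4/5}$. We do not claim that the exponent $2/3$ is optimal for this model.

\section{Conclusion}\label{conc}

With independent links, centralities computed from link probabilities are accurate in Euclidean norm once the gap exceeds $(1+\epsilon)\sqrt{\log n}$ and is large compared with $\Delta/z$. Neither requirement can be relaxed for all networks. We leave open whether bounds for each individual agent hold under comparable conditions, and what the best constant in condition (b) is.

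\appendix
\section{Proofs}

A GOE matrix is a symmetric centered Gaussian matrix $G$ with $\E G_{ij}G_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. We use three published results.

\begin{enumerate}
\item[(F1)] For real symmetric $B$ and $D$ there is a finite positive measure $\nu$ with compact support such that $\tr e^{B+tD}=\int e^{ts}\,d\nu(s)$ for all real $t$ \citep{Stahl}. The usual statement takes $D$ semidefinite; adding a multiple of $I$ to $D$ gives this form.
\item[(F2)] An $N\times N$ GOE matrix $G_N$ satisfies $\E e^{\theta\lambda_{\max}(G_N)}\le e^{2\theta\sqrt N+\theta^2}$ for $\theta\ge0$. This combines $\E\lambda_{\max}(G_N)\le2\sqrt N$ \citep[Theorem II.11]{DS} with Gaussian concentration for a $\sqrt2$-Lipschitz function \citep[Theorem 5.5]{BLM}.
\item[(F3)] $\Prob(\|W\|>\omega+t)\le e^{-t^2/4}$ for $t\ge0$. This holds because $\|W\|$ is a convex $\sqrt2$-Lipschitz function of independent variables in $[0,1]$ \citep[Theorem 6.10]{BLM}.
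\end{enumerate}

Call a deterministic symmetric matrix $M$ \emph{admissible} if its entries are non-negative and $\|M\|\le1$. For such $M$ put
\[
\mu=\max_i(M^2)_{ii}\le1,\qquad\sigma^2=1+\Delta\mu .
\]
We compare $W$ with a diluted Gaussian matrix $Z$, independent of $W$. Its entries are $Z_{ij}=\xi_{ij}G_{ij}$, where $G$ is an $n\times n$ GOE matrix and the $\xi_{ij}=\xi_{ji}$ are Bernoulli variables with means $q_{ij}=\min\{1,11\Ab_{ij}\}$, independent for $i\le j$ and independent of $G$.

\begin{lemma}\label{lem:gauss}
For admissible $M$, every unit vector $u$, and all $\theta\in\R$ and $\beta>0$,
\[
\E\,u^Te^{\theta MZM}u\le\exp\big((1+\beta)\theta^2+11e^{1/\beta}\sigma^2\big).
\]
\end{lemma}

\begin{proof}
Let $Y$ be Poisson with mean $11\Delta$, let $N=\lfloor\mu Y\rfloor+1$, and given $N$ let $G_N$ be a GOE matrix of that size. We first show that for each $k\ge1$,
\begin{equation}\label{eq:moment}
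\E\,u^T(MZM)^{2k}u\le\E\,(G_N^{2k})_{11}.
\end{equation}
With $y=Mu$ and $P=M^2$,
\[
u^T(MZM)^{2k}u=\sum y_{i_1}Z_{i_1j_1}P_{j_1i_2}Z_{i_2j_2}\cdots P_{j_{2k-1}i_{2k}}Z_{i_{2k}j_{2k}}y_{j_{2k}}.
\]
By Wick's formula, the expectation is a sum over \emph{gluings} $\pi$. A gluing splits $\{1,\dots,2k\}$ into pairs and imposes on each pair $\{s,t\}$ one of the identifications $(i_s,j_s)=(i_t,j_t)$ or $(i_s,j_s)=(j_t,i_t)$. Each pair leaves two free indices and one factor $\xi$ joining them, which we call a \emph{bridge}.

Fix $\pi$. Form a multigraph whose vertices are the free indices and whose edges are the factors $P$. Each free index occurs exactly twice among the subscripts of the factors $P$ and $y$. The multigraph therefore consists of one path $F_0$, possibly of length zero, with a factor $y$ at each end, together with some number $f=f(\pi)$ of cycles, loops included. Adding the bridges makes it connected. So we can list the cycles as $F_1,\dots,F_f$ and select, for each $t\ge1$, a bridge from an index $a_t$ in $F_0\cup\dots\cup F_{t-1}$ to an index $b_t$ in $F_t$. Since $P$ is non-negative, we get an upper bound by replacing $y$ with its entrywise absolute value $|y|$ and every unselected bridge with $1$.

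Classify the assignments of values to the indices by the partition $\mathcal P$ of $\{1,\dots,f\}$ that records which of the unordered pairs $\{a_t,b_t\}$ take equal values. On the class of $\mathcal P$ we have $\E\prod_t\xi_{a_tb_t}=\prod_t\chi_t$, where $\chi_t$ is defined as follows. If $t$ is the least element of its block, then $\chi_t=q_{a_tb_t}$. If the least element is $s<t$, then $\chi_t$ is the indicator that $\{a_t,b_t\}=\{a_s,b_s\}$. Keeping these weights, enlarge the sum to all assignments.

Now sum out $F_f,F_{f-1},\dots,F_1$ in this order. When we reach $F_t$, its indices other than $b_t$ occur only in its own factors $P$. If $F_t$ has length $\ell\ge1$, summing over them gives $(P^\ell)_{b_tb_t}\le P_{b_tb_t}\le\mu$, because $0\preceq P\preceq I$. After this bound, $b_t$ occurs only in $\chi_t$. The sum of $\chi_t$ over $b_t$ is at most $11\Delta$ if $t$ is least in its block, and at most $1$ otherwise. Finally the path, of length $\ell_0$ say, contributes $|y|^TP^{\ell_0}|y|\le1$. So $\pi$ contributes at most
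\[
\mu^f\sum_{\mathcal P}(11\Delta)^{|\mathcal P|}=\E(\mu Y)^f\le\E N^f,
\]
by the formula for Poisson moments. The same expansion applied to $(G_N^{2k})_{11}$ has $P=I_N$, $y=e_1$ and all bridges equal to $1$. It gives exactly $\E(G_N^{2k})_{11}=\sum_\pi\E N^{f(\pi)}$. This proves \eqref{eq:moment}.

The laws of $Z$ and $G_N$ are invariant under a change of sign. Summing \eqref{eq:moment} in the series for $\cosh$ and using (F2),
\[
\E\,u^Te^{\theta MZM}u\le\E\,(e^{|\theta|G_N})_{11}\le\E\,e^{2|\theta|\sqrt N+\theta^2}\le e^{(1+\beta)\theta^2}\,\E\,e^{N/\beta}.
\]
Since $\mu\le1$, convexity gives $e^{\mu/\beta}-1\le\mu e^{1/\beta}$. Hence
\[
\log\E\,e^{N/\beta}\le1/\beta+11\Delta(e^{\mu/\beta}-1)\le11e^{1/\beta}\sigma^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
(i) For admissible $M$ and $\theta\in\R$, $\E\tr e^{\theta MWM}\le\E\tr e^{\theta MZM/2}$.

(ii) For every non-negative convex function $\Phi$ on symmetric matrices, $\E\Phi(W)\le\E\Phi(2Z)$.
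\end{lemma}

\begin{proof}
(i) We claim that for all real $s$,
\begin{equation}\label{eq:mgf}
\E e^{sW_{ij}}\le1+q_{ij}(e^{s^2/8}-1)\le\E e^{sZ_{ij}/2}.
\end{equation}
The second inequality holds because $G_{ij}$ has variance at least one. If $q_{ij}=1$, the first is Hoeffding's lemma. Otherwise use $|W_{ij}|\le1$ and $\E W_{ij}^2\le\Ab_{ij}$ to get
\[
\E e^{sW_{ij}}-1\le\Ab_{ij}(e^{|s|}-1-|s|)\le2\Ab_{ij}(\cosh s-1)\le\tfrac{32}{3}\Ab_{ij}(e^{s^2/8}-1).
\]
The last step compares Taylor coefficients, whose ratio is $4^k/(2k-1)!!\le16/3$. This proves \eqref{eq:mgf}.

Now replace the independent entries $W_{ij}$ by $Z_{ij}/2$ one at a time. Conditional on the other entries, (F1) shows that the trace is a positive mixture of exponential functions of the entry being replaced. By \eqref{eq:mgf}, no replacement lowers the expectation.

(ii) Replacing one entry at a time, it suffices to treat a convex function $\varphi$ of one entry. The function $\psi(s)=(\varphi(s)+\varphi(-s))/2$ is convex and non-decreasing on $[0,\infty)$. Let $A'_{ij}$ be an independent copy of $A_{ij}$. Then $|A_{ij}-A'_{ij}|$ lies in $[0,1]$ and has mean at most $q_{ij}$. By Jensen's inequality and convexity,
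\[
\E\varphi(W_{ij})\le\E\psi(|A_{ij}-A'_{ij}|)\le(1-q_{ij})\psi(0)+q_{ij}\psi(1).
\]
Since $\psi(1)\le\psi(2\E|G_{ij}|)\le\E\varphi(2G_{ij})$, the right side is at most $\E\varphi(2Z_{ij})$.
\end{proof}

We now treat both centrality measures together, in the notation of Section~\ref{thms}. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $\Ab$ for $\lb_1,\dots,\lb_n$. Let $V$ be the span of $\{u_k:k\in\mathcal K\}$ and let $Q$ be the orthogonal projection onto $V$. Put
\[
H=zI-\Ab,\qquad R=\sum_{k\in\mathcal K}h_k^{-1}u_ku_k^T .
\]
Then $RH=HR=Q$ and $\|R\|=1/g$, and $\|Hx\|\ge g\|x\|$ for $x\in V$.

\begin{lemma}\label{lem:relative}
Suppose the margins are $\epsilon$-separated. There are $\delta\in(0,1/2]$ and $b_0,\kappa>0$, depending only on $\epsilon$, such that for each admissible $M$, with probability at least $1-4e^{-\kappa g^2}$,
\[
\|MWMx\|\le b_0\sigma\|x\|+(1-\delta)\|Hx\|\qquad\text{for all }x\in V.
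\]
\end{lemma}

\begin{proof}
Write $X=MWM$. It suffices to find constants for each of the two conditions.

\emph{Condition (a).} Choose $\beta>0$ and $\delta\in(0,1/2]$ so small that
\[
\kappa=\frac{(1-\delta)^2}{1+\beta}-\frac1{(1+\epsilon)^2}>0 .
\]
Lemmas~\ref{lem:gauss} and~\ref{lem:compare}(i) give $\E\tr e^{\theta X}\le n\exp((1+\beta)\theta^2/4+11e^{1/\beta}\sigma^2)$. Markov's inequality with $\theta=\pm2t/(1+\beta)$ yields, for $t\ge0$,
\begin{equation}\label{eq:tail}
\Prob(\|X\|\ge t)\le2n\exp\Big(11e^{1/\beta}\sigma^2-\frac{t^2}{1+\beta}\Big).
\end{equation}
This bound does not use separation. Take $b_0^2=11(1+\beta)e^{1/\beta}$ and $t=b_0\sigma+(1-\delta)g$. As $\log n\le g^2/(1+\epsilon)^2$, the right side is at most $2e^{-\kappa g^2}$. The claim follows from $g\|x\|\le\|Hx\|$.

\emph{Condition (b).} Let $X'=2MZM$. Lemma~\ref{lem:gauss} with $\beta=1$ gives $\E\,u^Te^{\theta X'}u\le e^{8\theta^2+30\sigma^2}$ for unit $u$. Averaging over a centered normal $\theta$ with variance $1/32$,
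\[
\E\,u^Te^{X'^2/64}u\le\sqrt2\,e^{30\sigma^2}.
\]
Let $L=\sum_{k=1}^n(\log k)u_ku_k^T$ and $T=\tr(e^{-L}e^{X'^2/64}e^{-L})$. Then
\[
\E T\le\sqrt2\,e^{30\sigma^2}\sum_kk^{-2}\le3e^{30\sigma^2}.
\]
The trace of a positive definite matrix bounds its largest eigenvalue, so $e^{X'^2/64}\preceq Te^{2L}$. The logarithm is operator monotone, and therefore $X'^2/64-2L\preceq(\log T)I$. The function
\[
\Phi(B)=\exp\max_{\|x\|=1}\big(\|MBMx\|^2/64-2x^TLx\big)
\]
is convex, and we have just shown that $\Phi(2Z)\le T$. By Lemma~\ref{lem:compare}(ii), $\E\Phi(W)\le3e^{30\sigma^2}$. So with probability at least $1-3e^{-g^2/4096}$,
\begin{equation}\label{eq:weighted}
\|Xx\|^2\le(1920\sigma^2+g^2/64)\|x\|^2+128\,x^TLx\qquad\text{for all }x.
\end{equation}
By (F3), also $\|X\|\le\|W\|\le\omega+g/5$ with probability at least $1-e^{-g^2/100}$.

Suppose both events occur. Write $x\in V$ as $x'+x''$, where $x'$ is the component along those $u_k$ with $h_k\ge100\sqrt{\log k}$. Then $x'^TLx'\le10^{-4}\|Hx'\|^2$, so \eqref{eq:weighted} gives $\|Xx'\|\le44\sigma\|x'\|+\|Hx'\|/4$. The remaining margins are at least $100\omega$, so $\|Xx''\|\le(\omega+g/5)\|x''\|\le\|Hx''\|/4$. Hence $\|Xx\|\le44\sigma\|x\|+\|Hx\|/2$.
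\end{proof}

We record two elementary bounds. First,
\begin{equation}\label{eq:grho}
1/g\le2\rho .
\end{equation}
If $z\le2\Delta$, this follows from the second term of $\rho$. If $z>2\Delta\ge2\lb_1$, then $g=z-\lb_1\ge z/2$, and it follows from the first term and $\Delta\ge1$. Second, for a deterministic matrix $B$ and unit vector $u$,
\begin{equation}\label{eq:var}
\E\|BWu\|^2\le2\Delta\max_i\|Be_i\|^2 .
\end{equation}
To see this, write $u(i)$ for the coordinates of $u$. Then $BWu$ is the sum of the independent centered vectors $W_{ij}(u(j)Be_i+u(i)Be_j)$ for $i<j$ and $W_{ii}u(i)Be_i$, and $\E W_{ij}^2\le\Ab_{ij}$.

\begin{lemma}\label{lem:contract}
Suppose the margins are $\epsilon$-separated, and let $\delta,\kappa$ be as in Lemma~\ref{lem:relative}. There are $\rho_0,C>0$ depending only on $\epsilon$ such that, if $\rho\le\rho_0$, the norm $\|x\|_*=\|x\|+a\|Hx\|$ has the following properties for some deterministic $a>0$.

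(i) For every deterministic unit vector $u$, $\E\|RWu\|_*^2\le C\rho^2$.

(ii) With probability at least $1-8e^{-\kappa g^2}$, every $x\in V$ satisfies
\[
\|RWx\|_*\le(1-\delta/2)\|x\|_*\qquad\text{and}\qquad|x^TWx|\le(1-\delta/2)\,x^THx .
\]
\end{lemma}

\begin{proof}
Put $b=3b_0+2$ and $a=2b\rho/(\delta\sqrt\Delta)$. Let $M=\Ab/z$ and $X=MWM$. The matrix $M$ is admissible, commutes with $R$, and has $\|Me_i\|^2\le\Delta/z^2$. Moreover,
\begin{equation}\label{eq:ids}
I=M+H/z,\qquad R=RM+Q/z .
\end{equation}

(i) By \eqref{eq:ids}, $\|Re_i\|\le\sqrt\Delta/(zg)+1/z=\rho/\sqrt\Delta$. So \eqref{eq:var} gives $\E\|RWu\|^2\le2\rho^2$ and $a^2\E\|HRWu\|^2\le2a^2\Delta=8b^2\rho^2/\delta^2$.

(ii) Apply Lemma~\ref{lem:relative} to $I$, for which $\sigma\le\sqrt{2\Delta}$, and to $M$, for which $\sigma\le1+\Delta/z\le3\rho g$ by \eqref{eq:grho}. With the stated probability, all $x\in V$ satisfy
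\begin{equation}\label{eq:two}
\|Wx\|\le b\sqrt\Delta\,\|x\|+(1-\delta)\|Hx\|,\qquad\|Xx\|\le(1-\delta+b\rho)\|Hx\| .
\end{equation}
Substituting $x=Ry$ and taking transposes gives $\|RW\|\le b\sqrt\Delta/g+1$ and $\|RX\|\le1-\delta+b\rho$. By \eqref{eq:ids},
\[
RWx=RXx+\frac1zMRWHx+\frac1zQWx .
\]
Therefore, for $x\in V$,
\begin{align*}
\|RWx\|&\le\Big(1-\delta+b\rho+\frac{b\sqrt\Delta}{z}\Big)\|x\|+\Big(\frac{b\sqrt\Delta}{zg}+\frac2z\Big)\|Hx\|\\
&\le(1-\delta+2b\rho)\|x\|+\frac\delta2\,a\|Hx\| .
\end{align*}
Also $\|HRWx\|\le\|Wx\|$, so \eqref{eq:two} gives
\[
a\|HRWx\|\le\frac{2b^2\rho}{\delta}\|x\|+(1-\delta)\,a\|Hx\| .
\]
Choose $\rho_0$ with $(2b+2b^2/\delta)\rho_0\le\delta/2$. Adding the last two displays proves the first inequality in (ii).

It follows that every real eigenvalue of $RW$ on $V$ has absolute value at most $1-\delta/2$. On $V$ this operator is similar to the symmetric operator $R^{1/2}WR^{1/2}$. So $\|R^{1/2}WR^{1/2}\|\le1-\delta/2$, which is the second inequality.
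\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Since $\|\bv-\vb\|^2\le2$, we may assume $\rho\le\rho_0$. Here $V$ is the orthogonal complement of $\vb$. The variable $\vb^TW\vb$ is centered with variance at most $1/2$. Let $\Omega$ be the event that $\vb^TW\vb\ge-\delta g/4$ and the conclusion of Lemma~\ref{lem:contract}(ii) holds. By Chebyshev's inequality and \eqref{eq:grho}, $\Prob(\Omega^c)=O_\epsilon(g^{-2})=O_\epsilon(\rho^2)$.

Work on $\Omega$, and put $\tau=\lambda_1-\lb_1$. The Rayleigh quotient at $\vb$ gives $\tau\ge-\delta g/4$. Every unit $x\in V$ has
\[
x^TAx=\lb_1-x^THx+x^TWx\le\lb_1-\delta g/2 .
\]
By the Courant-Fischer theorem, $\lambda_2<\lambda_1$.

Write $\bv=\alpha\vb+w$ with $w\in V$ and $\alpha\in[0,1]$. The eigenvector equation reads $(H+\tau I)\bv=W\bv$. Applying $R$,
\[
(I+\tau R)w=RWw+\alpha RW\vb .
\]
The matrix $I+\tau R$ commutes with $H$ and its eigenvalues are at least $1-\delta/4$. Hence
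\[
(1-\delta/4)\|w\|_*\le\|(I+\tau R)w\|_*\le(1-\delta/2)\|w\|_*+\|RW\vb\|_* ,
\]
and so $\|w\|\le(4/\delta)\|RW\vb\|_*$. Also $\|\bv-\vb\|^2=2(1-\alpha)\le2(1-\alpha^2)=2\|w\|^2$. By Lemma~\ref{lem:contract}(i),
\[
\E\|\bv-\vb\|^2\le32\delta^{-2}\,\E\|RW\vb\|_*^2+2\Prob(\Omega^c)=O_\epsilon(\rho^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Again we may assume $\rho\le\rho_0$. Now $V=\R^n$. The event in Lemma~\ref{lem:contract}(ii) fails with probability $O_\epsilon(\rho^2)$, by \eqref{eq:grho}. On this event $zI-A=H-W\succeq(\delta/2)H$ is positive definite, so $\phi\lambda_1<1$.

Put $u=\cb/\|\cb\|$ and $w=(\bc-\cb)/\|\cb\|$. From $(H-W)\bc=z\one=H\cb$ we obtain $w=RWw+RWu$. Hence $\|w\|\le\|w\|_*\le(2/\delta)\|RWu\|_*$, and Lemma~\ref{lem:contract}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
Let $g$ be the maximum in the statement and take $1/\phi=z=\lb_1+g$. Then (a) holds, and $z^2\ge zg\ge C\Delta$. So $\rho\le C^{-1/2}+C^{-1}\le\rho_0$ for large $C$. As in the last proof, $\lambda_1<z$ with probability at least $1-8e^{-\kappa g^2}\ge1-8n^{-\kappa}$.
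\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
(i) The \emph{core} is deterministic. It consists of two cliques $S_1,S_2$ of size $m$, with self-links, joined by an $\ell$-regular bipartite graph. Each agent in $S_1$ has $4d$ followers of her own, each linked to her with probability $1/2$. Each agent in $S_2$ has $d$ followers of her own, each linked to her with probability one. There are no other links, so $\Delta=m+\ell+2d$ and $n\le7m^3$.

We have $\Ab=\left(\begin{smallmatrix}B&F\\F^T&0\end{smallmatrix}\right)$ with $FF^T=dI$. The core matrix $B$ has eigenvalues $m\pm\ell$, and its other eigenvalues lie in $[-\ell,\ell]$. The positive eigenvalues of $\Ab$ are the values of $\psi(s)=(s+\sqrt{s^2+4d})/2$ at the eigenvalues of $B$. Since $1/2\le\psi'\le1$ on $[0,\infty)$, we get $\lb_1\in[m,3m]$, $g\in[\ell,2\ell]$, and $h_k\ge m/2$ for $k\ge3$. So (b) holds if $m_0$ is large. The vector $\vb$ takes a constant value $\alpha$ on the core, with $2m\alpha^2(1+d/\lb_1^2)=1$. Thus $2m\alpha^2\ge1/2$.

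By Hoeffding's inequality, with probability at least $1-2me^{-d/8}\ge1/2$, every agent in $S_1$ is linked to between $3d/2$ and $5d/2$ followers. Assume this, and let $\eta=\|\bv-\vb\|$. At least $3dm/2$ followers are isolated. Each has value $0$ in $\bv$ and $\alpha/(2\lb_1)$ in $\vb$. Therefore
\begin{equation}\label{eq:low1}
\eta^2\ge\frac{3d}{32\lb_1^2}.
\end{equation}

Let $s_1,s_2>0$ be the sums of $\bv$ over $S_1,S_2$. A linked follower of $i$ has centrality $v_i/\lambda_1$. Summing the eigenvector equation over each clique gives
\[
\lambda_1\ge m+\ell\,\frac{s_2}{s_1}+\frac{3d}{2\lambda_1},\qquad\lambda_1=m+\ell\,\frac{s_1}{s_2}+\frac d{\lambda_1}.
\]
As $\lambda_1\le m+\ell+2\sqrt d\le4m$, it follows that $s_1/s_2-s_2/s_1\ge d/(8\ell m)$. So $s_1/s_2\ge1+d/(16\ell m)$, and
\[
t:=\frac{s_1-s_2}{s_1+s_2}\ge\frac1{33}\min\Big\{1,\frac d{\ell m}\Big\}.
\]
By Cauchy-Schwarz, $\sqrt{2m}\,\eta\ge s_1-s_2=t(s_1+s_2)\ge t(2m\alpha-\sqrt{2m}\,\eta)$. Hence $\eta\ge t/3$. Together with \eqref{eq:low1}, this proves (i).

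(ii) Take $m$ hubs and $d$ followers, and link each hub to each follower with probability $1/2$. The non-zero eigenvalues of $\Ab$ are $\pm\sqrt{md}/2$, and $n\le8\lb_1^2$. So (b) holds if $m_0$ is large. Let $c_h$ and $c_f$ be the values of $\cb$ at hubs and followers. Then $c_h\ge dc_f/(2z)$ and $z\le2\lb_1$, which give $mc_h^2\ge dc_f^2/4$. Thus $\|\cb\|^2\le5mc_h^2$.

The follower coordinates of $W\cb$ contribute $c_h^2T/4$ to $\|W\cb\|^2$, where $T$ is a sum of $d$ squares, each of a sum of $m$ independent signs. We have $\E T=md$ and $\E T^2\le3(md)^2$. By the Paley-Zygmund inequality, $\Prob(T\ge md/2)\ge1/12$. Since $W$ and $-W$ have the same law, with probability at least $1/24$,
\[
\|W\cb\|^2\ge\Delta\|\cb\|^2/20\qquad\text{and}\qquad\cb^TW\cb\ge0 .
\]
Assume this. If $\phi\lambda_1\ge1$, then $\err(\phi)=1$. Otherwise the eigenvalues of $zI-A$ lie in $(0,2z)$, and $\bc-\cb=(zI-A)^{-1}W\cb$. Hence $\|\bc-\cb\|/\|\cb\|\ge\sqrt\Delta/(9z)$. Using $z\one=(zI-A)\bc$, we also have
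\[
z\sqrt n\,\|\bc-\cb\|\ge z\one^T(\bc-\cb)=\cb^TW\cb+(W\cb)^T(zI-A)^{-1}W\cb\ge\frac{\Delta\|\cb\|^2}{40z}.
\]
Finally $\|\cb\|\ge\vb^T\cb=(z/g)\,\vb^T\one\ge(z/g)\sqrt{n/2}$. So $\|\bc-\cb\|/\|\cb\|\ge\Delta/(60zg)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
In both parts $g=t\sqrt{\log n}$ and $\rho\le\Delta^{-1/2}+1/g\to0$. The statements for $t>1$ follow from Theorems~\ref{thm1} and~\ref{thm2}.

Let $t<t'<1$. The number of links between distinct members of a group is binomial with $N=\binom m2$ trials and success probability $1/2$. Put $x=t'\sqrt{2\log n}$, so that $x\to\infty$ and $x=o(\sqrt N)$. By the moderate deviation estimate for the binomial distribution, this number exceeds $N/2+x\sqrt N/2$ with probability $e^{-(1+o(1))x^2/2}=n^{-t'^2+o(1)}$. There are $n^{1-o(1)}$ independent groups, so with probability tending to one this happens in some group. The Rayleigh quotient at that group's indicator vector gives
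\[
\lambda_1\ge\frac{N+x\sqrt N}{m}=\frac m2+(t'-o(1))\sqrt{\log n}.
\]
In part (ii), $1/\phi=m/2+t\sqrt{\log n}$, so we are done.

In part (i), $\lb_1=\Delta\le m/2+t\sqrt{\log n}$, so $\lambda_1-\lb_1\to\infty$ in probability. Since $W\vb=(A-\lb_1I)\vb$,
\[
\lambda_1(\lambda_1-\lb_1)\,\bv^T\vb=\bv^TAW\vb\le\|\Ab W\vb\|+\|W\|^2 .
\]
By \eqref{eq:var}, $\E\|\Ab W\vb\|^2\le2\Delta^2$. By \eqref{eq:tail} with $M=I$, and because $\Delta\gg\log n$, we have $\|W\|^2=O(\Delta)$ with probability tending to one. So the right side divided by $\Delta$ is bounded in probability. As $\lambda_1\ge\Delta$ with probability tending to one, $\bv^T\vb\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ring}]
The matrix $\Ab$ is circulant, with $\lb_1=\Delta=m+1/2$. Its eigenvalue at frequency $\theta=2\pi j/n\in(-\pi,\pi]$, for $j\ne0$, is
\[
\lb_1-\sum_{s=1}^m(1-\cos s\theta)=\frac{\sin((m+1/2)\theta)}{2\sin(\theta/2)}.
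\]
If $m|\theta|>2\pi$, the right side is at most $\pi/(2|\theta|)\le m/4$. Otherwise the terms with $s\le m/2$ satisfy $1-\cos s\theta\ge2s^2\theta^2/\pi^2$. Any $k\ge2$ frequencies include one with $|j|\ge k/4$. So $h_k\ge\kappa\min\{m,\ k^2m^3/n^2\}$ for an absolute constant $\kappa>0$. Condition (b) therefore holds for large $n$, and $g\ge\kappa m^3/n^2$. Theorem~\ref{thm1} gives the result.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Avella-Medina et al.(2020)]{APSS} Avella-Medina, M., F. Parise, M. T. Schaub and S. Segarra (2020): ``Centrality measures for graphons: Accounting for uncertainty in networks,'' \emph{IEEE Transactions on Network Science and Engineering}, 7, 520--537.

\bibitem[Ballester et al.(2006)]{BCZ} Ballester, C., A. Calv\'o-Armengol and Y. Zenou (2006): ``Who's who in networks. Wanted: The key player,'' \emph{Econometrica}, 74, 1403--1417.

\bibitem[Bandeira et al.(2023)]{BBvH} Bandeira, A. S., M. T. Boedihardjo and R. van Handel (2023): ``Matrix concentration inequalities and free probability,'' \emph{Inventiones Mathematicae}, 234, 419--487.

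\bibitem[Bandeira and van Handel(2016)]{BvH} Bandeira, A. S. and R. van Handel (2016): ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Annals of Probability}, 44, 2479--2506.

\bibitem[Benaych-Georges et al.(2020)]{BBK} Benaych-Georges, F., C. Bordenave and A. Knowles (2020): ``Spectral radii of sparse random matrices,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56, 2141--2161.

\bibitem[Boucheron et al.(2013)]{BLM} Boucheron, S., G. Lugosi and P. Massart (2013): \emph{Concentration Inequalities}, Oxford University Press.

\bibitem[Brailovskaya and van Handel(2024a)]{BrvHa} Brailovskaya, T. and R. van Handel (2024a): ``Universality and sharp matrix concentration inequalities,'' \emph{Geometric and Functional Analysis}, 34, 1734--1838.

\bibitem[Brailovskaya and van Handel(2024b)]{BrvHb} Brailovskaya, T. and R. van Handel (2024b): ``Extremal random matrices with independent entries and matrix superconcentration inequalities,'' arXiv:2401.06284.

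\bibitem[Cai(2022)]{Cai} Cai, Y. (2022): ``Linear regression with centrality measures,'' arXiv:2210.10024.

\bibitem[Chung and Radcliffe(2011)]{CR} Chung, F. and M. Radcliffe (2011): ``On the spectra of general random graphs,'' \emph{Electronic Journal of Combinatorics}, 18, P215.

\bibitem[Dasaratha(2020)]{Das} Dasaratha, K. (2020): ``Distributions of centrality on networks,'' \emph{Games and Economic Behavior}, 122, 1--27. arXiv:1709.10402.

\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K. R. and S. J. Szarek (2001): ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366.

\bibitem[Davis and Kahan(1970)]{DK} Davis, C. and W. M. Kahan (1970): ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM Journal on Numerical Analysis}, 7, 1--46.

\bibitem[Lata{\l}a et al.(2018)]{LvHY} Lata{\l}a, R., R. van Handel and P. Youssef (2018): ``The dimension-free structure of nonhomogeneous random matrices,'' \emph{Inventiones Mathematicae}, 214, 1031--1080.

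\bibitem[Liu et al.(2026)]{LWW} Liu, F., K. Wang and W. Wang (2026): ``Geometric bias in eigenspace perturbation under random heterogeneous noise,'' arXiv:2606.11263.

\bibitem[Lu and Peng(2013)]{LP} Lu, L. and X. Peng (2013): ``Spectra of edge-independent random graphs,'' \emph{Electronic Journal of Combinatorics}, 20(4), P27.

\bibitem[Mostagir and Siderius(2021)]{MS} Mostagir, M. and J. Siderius (2021): ``Centrality in stochastic networks,'' working paper.

\bibitem[O'Rourke et al.(2018)]{OVW} O'Rourke, S., V. Vu and K. Wang (2018): ``Random perturbation of low rank matrices: Improving classical bounds,'' \emph{Linear Algebra and its Applications}, 540, 26--59. arXiv:1311.2657.

\bibitem[Parise and Ozdaglar(2023)]{PO} Parise, F. and A. Ozdaglar (2023): ``Graphon games: A statistical framework for network games and interventions,'' \emph{Econometrica}, 91, 191--225.

\bibitem[Stahl(2013)]{Stahl} Stahl, H. R. (2013): ``Proof of the BMV conjecture,'' \emph{Acta Mathematica}, 211, 255--290.

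\bibitem[Tran and Vu(2025)]{TV} Tran, P. and V. Vu (2025): ``Davis-Kahan theorem under a moderate gap condition,'' arXiv:2510.22393.

\bibitem[Tropp(2025)]{Tropp25} Tropp, J. A. (2025): ``Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix,'' arXiv:2501.16578.

\bibitem[Tropp(2026)]{Tropp26} Tropp, J. A. (2026): ``Comparison theorems for the extreme eigenvalues of a random symmetric matrix,'' arXiv:2603.04365.

\end{thebibliography}

\end{document}
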